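# Nonsmooth Implicit Functions with Simply Connected Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonsmooth implicit function theorem asks for a convex set of invertible Jacobian matrices, yet backpropagation and implicit differentiation both destroy convexity. We show that simple connectedness can replace convexity, in every dimension. This holds for all semismooth Jacobians, hence for all definable conservative Jacobians. Once Jacobians may be parametrized, the hypothesis is stable under composition, inversion and implicit differentiation. For definable maps it also becomes necessary: a Lipschitz local inverse exists if and only if there is an invertible conservative Jacobian of this kind. Counterexamples delimit the result. In particular it fails for general path differentiable maps, although the convex version holds for them.

## 1 Introduction

**Implicit differentiation and convexity.** Bolte, Le, Pauwels and Silveti-Falls [1] differentiate a Lipschitz solution of $F(x,G(x))=0$ by the rule
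$$J_G(x)=\{-B^{-1}A:\ [A\ B]\in J_F(x,G(x))\},\tag{1}$$
where $J_F$ is a conservative Jacobian [2]. The rule only needs the blocks $B$ to be invertible. To prove that $G$ exists, [1, Corollary 1] also assumes that $J_F$ is convex at the base point, so that Clarke's theorem [3] applies.

This hypothesis does not fit the calculus. Products and inverses of convex sets of matrices need not be convex, and their convex hulls may contain singular matrices. So which property of the sets $J_F(x,y)$ is actually responsible for existence and uniqueness?

**A small network with two solutions.** Some hypothesis is needed. Consider the network with one hidden layer
$$\Phi(x,y)=\big(|x|-|y|,\ |x+y|-|x-y|\big).\tag{2}$$
It is linear on eight sectors. Join the matrices of adjacent sectors by segments to obtain a closed polygon. Let $J$ be this polygon at the origin and the Clarke Jacobian elsewhere. Then $J$ is conservative, its values are connected, and all its matrices have determinant $2$. But $\Phi$ is even, so it has no local inverse at $0$. Thus the inverse function theorem [1, Corollary 2], which is printed without a convexity assumption, must be read with the one used in its proof.

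The polygon winds around the group $\mathrm{GL}_2^+$ of matrices with positive determinant. We prove that, for connected values, such loops are the only obstruction.

**Topological criteria for inversion.** The closest earlier result is due to Fukui, Kurdyka and Paunescu [4, Section 7]. A tame planar germ which is a local diffeomorphism off the origin is a homeomorphism if its differential is null-homotopic. They also show that this statement fails in dimension three. Indeed $\pi_1(\mathrm{GL}_n^+)=\mathbb Z/2$ for $n\ge3$, which is too small to count sheets. Conservativity removes this difficulty. Branching occurs in codimension two, and along the branch set the chain rule fixes the matrices on $n-2$ directions. The relevant loops then live in $\mathrm{GL}_2^+$, whose fundamental group is $\mathbb Z$.

For piecewise smooth and semismooth maps, invertibility has been characterized by a constant determinant sign together with a hypothesis on the topological index or on the directional derivative [5, 6, 7]. Here the index is deduced from the sets of matrices. Kummer's characterization [8] uses limits of difference quotients instead of matrices. The role of codimension two is known for piecewise affine maps [9], and the branch set of an open definable map has codimension at least two [10]. A different nonconvex sufficient condition, which excludes negative eigenvalues, is given in [11].

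**Main contributions:**

— We prove inverse and implicit function theorems in which the values of the Jacobian are simply connected instead of convex (Theorems 1 and 2). They need semismoothness but no definability or stratification.

— We describe a class of Jacobians which contains the convex-valued ones, satisfies these theorems, and is closed under the operations of implicit differentiation (Proposition 1).

— We prove a converse: every definable bi-Lipschitz germ has an invertible Jacobian in this class (Theorem 3). This gives an exact well-posedness criterion for definable equilibrium layers (Corollary 2).

— We show that the assumptions are sharp. In particular, a path differentiable map can branch although it has a conservative Jacobian whose values are contractible sets of invertible matrices (Theorem 4).

**Definitions and Notations.** A set-valued map is *usco* if it has nonempty values and a closed graph and is locally bounded. We write $\operatorname{Jac}\Phi$ for the Jacobian, $\operatorname{Jac}^c\Phi$ for the Clarke Jacobian, $\Phi'(x;u)$ for the directional derivative, and $\mathcal H^d$ for Hausdorff measure. *Definable* refers to a fixed o-minimal structure on the real field. *Simply connected* sets are understood to be path connected and locally path connected. Local path connectedness is automatic for convex or definable sets. The external results we use are stated in Appendix A.

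## 2 Implicit Differentiation with Simply Connected Jacobians

**Conservative and semismooth Jacobians.** Let $\Phi:\mathcal U\to\mathbb R^m$ be locally Lipschitz on an open set $\mathcal U\subset\mathbb R^n$, and let $J:\mathcal U\rightrightarrows\mathbb R^{m\times n}$ be usco. The map $J$ is *conservative* for $\Phi$ if every absolutely continuous curve $\gamma$ satisfies
$$\tfrac{d}{dt}\Phi(\gamma(t))=A\dot\gamma(t)\quad\text{for all }A\in J(\gamma(t)),\text{ for almost every }t.$$
Following Norkin [12], it is *semismooth* for $\Phi$ if, at every $x\in\mathcal U$,
$$\sup_{A\in J(y)}\|\Phi(y)-\Phi(x)-A(y-x)\|=o(\|y-x\|)\quad\text{as }y\to x.\tag{3}$$
Semismooth Jacobians are conservative. When $\Phi$ and $J$ are definable, the two notions coincide [13].

**Simple Jacobians.** A product of Jacobians is naturally parametrized by the choice of one matrix in each factor. We therefore place the topological assumption on a set of parameters. A similar device underlies admissible maps in fixed point theory [14].

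**Definition 1.** A *lift* of $J$ is a usco map $Q:\mathcal U\rightrightarrows\mathbb R^d$, together with a continuous map $M$ on $\bigcup_xQ(x)$, such that $J(x)=M(Q(x))$ for all $x$. We call $J$

- *simple* if it has a lift whose values are all simply connected;
- *almost simple* if it has a lift whose values are all connected, and are simply connected outside an $\mathcal H^{n-2}$-null subset of $\mathcal U$. For $n\le2$ this subset is required to be empty.

The basic case is $Q=J$, where the conditions concern the sets $J(x)$ themselves.

**Inverse and implicit functions.** The results of this section are proved in Appendix B.

**Theorem 1 (Inverse function theorem).** *Let $\Phi:\mathcal U\to\mathbb R^n$ be locally Lipschitz, with an almost simple semismooth Jacobian $J$. Assume that every matrix of $J(\hat x)$ is invertible. Then $\Phi$ is a bi-Lipschitz homeomorphism between neighborhoods of $\hat x$ and $\Phi(\hat x)$. Its inverse $\Psi$ has the semismooth Jacobian*
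$$J_\Psi(z)=\{A^{-1}:A\in J(\Psi(z))\}.$$

**Theorem 2 (Implicit function theorem).** *Let $F$ be an $\mathbb R^m$-valued Lipschitz map near $(\hat x,\hat y)\in\mathbb R^n\times\mathbb R^m$, with semismooth Jacobian $J_F$ and $F(\hat x,\hat y)=0$. Assume that the partial Jacobian*
$$y\rightrightarrows\{B:\ [A\ B]\in J_F(\hat x,y)\}$$
*is almost simple and contains only invertible matrices at $\hat y$. Then there is a neighborhood $\mathcal U\times\mathcal V$ of $(\hat x,\hat y)$ such that, for each $x\in\mathcal U$, the equation $F(x,y)=0$ has exactly one solution $y=G(x)$ in $\mathcal V$. The map $G$ is Lipschitz, and (1) is a semismooth, hence conservative, Jacobian for it.*

The topological assumption concerns only the slice $x=\hat x$. It holds whenever $J_F$ is simple.

**Proposition 1 (Calculus).** *Convex-valued usco maps are simple. Simple semismooth Jacobians are stable under the chain rule, under stacking $(\Phi_1,\Phi_2)$, and under the formulas of Theorems 1 and 2.*

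**A converse.** Convexity is far from necessary. Take a positively homogeneous piecewise linear homeomorphism of the plane which equals $\mathrm{Id}$ on one sector and $-\mathrm{Id}$ on another. Every convex-valued conservative Jacobian of this map contains the zero matrix at the origin. With simple Jacobians, no definable example is missed.

**Theorem 3 (Characterization of definable Lipschitz inverses).** *Let $\Phi$ be a definable Lipschitz map from a neighborhood of $\hat x\in\mathbb R^n$ to $\mathbb R^n$. The following are equivalent.*

*(i) $\Phi$ has a Lipschitz local inverse at $\hat x$.*

*(ii) Near $\hat x$, $\Phi$ has a definable conservative Jacobian whose values are connected sets of invertible matrices, and are contractible outside a definable set of dimension at most $n-3$.*

*(iii) Near $\hat x$, $\Phi$ has a simple definable conservative Jacobian consisting of invertible matrices.*

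## 3 Consequences for implicit layers

**Jacobians produced by programs.** Call *program Jacobian* any map obtained from Clarke Jacobians of definable locally Lipschitz blocks by finitely many operations of Proposition 1. This models backpropagation through networks with nested implicit layers.

**Corollary 1.** *For program Jacobians, Theorems 1 and 2 hold under their invertibility assumptions alone.*

So [1, Corollary 2] is valid as printed for these Jacobians. This special case also follows from the mean value theorem applied block by block. Theorem 1 assumes no such decomposition.

**Well-posedness of equilibrium layers.** Contraction and monotonicity are the usual sufficient conditions for a layer to be well defined. The next condition is necessary and sufficient. Its proof is in Appendix C.

**Corollary 2.** *Let $f:\mathbb R^m\to\mathbb R^m$ be definable and Lipschitz. The following are equivalent.*

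*(i) The equation $z=f(z)+b$ has a unique solution $z(b)$ for every $b$, and $b\mapsto z(b)$ is Lipschitz.*

*(ii) There are $\beta>0$ and a simple definable conservative Jacobian $J_f$ such that $\mathrm{Id}-A$ is invertible, with $\|(\mathrm{Id}-A)^{-1}\|\le\beta$, for all $z$ and $A\in J_f(z)$.*

*Under (ii), the solution is $\beta$-Lipschitz and has the conservative Jacobian $\{(\mathrm{Id}-A)^{-1}:A\in J_f(z(b))\}$.*

## 4 Counterexamples

Details for this section are in Appendix D.

**Example 1 (The hypotheses of Theorem 1).** The product of (2) with the identity of $\mathbb R^{n-2}$ shows that the exceptional set in Definition 1 cannot be a subspace of codimension two. Next, choose a polygonal arc $\alpha\subset\mathrm{GL}_2^+$ through the eight matrices of (2).

(a) Use $\alpha$ at the origin and the set of limiting Jacobians elsewhere. This map is conservative and its value at $0$ is contractible. So a topological assumption at the base point alone does not suffice.

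(b) Use $\alpha$ at every nonsmooth point and $\operatorname{Jac}\Phi$ elsewhere. This map is usco and all its values are contractible. So agreement with $\operatorname{Jac}\Phi$ almost everywhere cannot replace semismoothness.

**Example 2 (The exceptional set and the lift in Theorem 3).** Let $c$ be a $C^1$ semialgebraic map from $\mathbb R$ to the unit circle of $\mathbb C$ which equals $1$ outside $[1,2]$ and makes one turn. On $\mathbb C\times\mathbb R$, set
$$\Phi(z,t)=(c(|z|/t)\,z,\ t)\ \text{ for }t>0,\qquad \Phi(z,t)=(z,t)\ \text{ for }t\le0.$$
This map is semialgebraic and bi-Lipschitz. No conservative Jacobian of $\Phi$ has a simply connected set of invertible matrices as its value at $0$.

**Path differentiability does not suffice.** The convex theorem of [1] holds for arbitrary conservative Jacobians. The topological theorem does not.

**Theorem 4 (Branching with contractible values).** *There are a Lipschitz map $\Phi:\mathbb R^4\to\mathbb R^4$ and a conservative Jacobian $J$ for it such that:*

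- *all matrices of $J$ have determinant $2$;*
- *every value of $J$ is a point or is homeomorphic to a closed ball;*
- *$\Phi$ is injective on no neighborhood of $0$.*

## 5 Conclusion and future work

For semismooth Jacobians, convexity in the inverse function theorem can be replaced by two topological conditions. Connectedness fixes the sign of the determinant, which gives existence of solutions. Simple connectedness excludes branching, which gives uniqueness. For definable maps the resulting criterion is exact.

We do not treat the cost of verifying the criterion for a given architecture. We also leave open whether Theorem 4 has an analogue in dimension two or three.

## A Lexicon

### A.1 Conservativity and definability

**(F1)** A conservative Jacobian equals $\{\operatorname{Jac}\Phi\}$ almost everywhere. This is [1, Theorem 1] applied to its convex hull.

**(F2)** Let $\Phi$ be definable and locally Lipschitz, and let $J$ be definable and usco. The following are equivalent [13, Theorem 3.5]:

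- $J$ is conservative;
- $J$ is semismooth;
- the domain has a finite partition into definable $C^1$ manifolds such that $Au=\Phi'(x;u)$ whenever $A\in J(x)$ and $u$ is tangent at $x$ to the manifold containing $x$.

The Clarke Jacobian has these properties. The reference treats semialgebraic maps on $\mathbb R^n$, and its proofs apply unchanged to definable maps on open sets.

**(F3)** Every finite definable partition can be refined to a finite definable $C^1$ Whitney stratification [15]. Write $T_x$ for the tangent space at $x$ to its stratum. We use two properties. Points close to $x$ lie in the stratum of $x$ or in strata of larger dimension. If $y_j\to x$ with all $y_j$ in one stratum and $T_{y_j}\to T$, then $T\supset T_x$.

**(F4)** For a definable set $X\subset\mathbb R^d\times\mathbb R^k$, the set of $t\in\mathbb R^d$ with $(\operatorname{cl}X)_t\ne\operatorname{cl}(X_t)$ has dimension less than $d$.

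To see this standard fact, choose definably $s(t)\in(\operatorname{cl}X)_t$ and $\varepsilon(t)>0$ with $\operatorname{dist}(s(t),X_t)\ge\varepsilon(t)$. If the set had interior, both functions would be continuous on some open set. There $(t,s(t))$ could not lie in $\operatorname{cl}X$.

### A.2 Degree and branching

A continuous map $\Phi:\mathcal U\subset\mathbb R^n\to\mathbb R^n$ is *discrete* if its fibers consist of isolated points. Its *index* $i(x)$ is then the Brouwer degree $\deg(\Phi,\mathcal D,\Phi(x))$ on a small ball $\mathcal D$ centered at $x$. Its *branch set* $\mathrm{Br}(\Phi)$ consists of the points where it is not a local homeomorphism.

**(F5)** If $n\ge2$ and $\Phi$ is continuous, discrete and open with $\mathrm{Br}(\Phi)\neq\emptyset$, then $\mathcal H^{n-2}(\Phi(\mathrm{Br}(\Phi)))>0$. See [16] or [17, Section III.5].

**(F6)** A local homeomorphism $\mathbb R^n\to\mathbb R^n$ with $\beta$-Lipschitz local inverses is a homeomorphism with a $\beta$-Lipschitz inverse [18].

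## B Results from Section 2

### B.1 Four lemmas

The first two lemmas are essentially known, see [19] and [5, 7] respectively. We prove them in the form we need.

**Lemma 1.** *A semismooth Jacobian is conservative.*

**Proof.** Let $\gamma$ be absolutely continuous. Consider the times $t$ at which $\gamma$ and $\Phi\circ\gamma$ are differentiable and some $A_t\in J(\gamma(t))$ satisfies $A_t\dot\gamma(t)\ne(\Phi\circ\gamma)'(t)$.

If there were uncountably many, the set of pairs $(t,A_t)$ would have a nonisolated point $(t,A_t)=\lim(t_j,A_{t_j})$ with $t_j\ne t$. By (3),
$$\Phi(\gamma(t_j))-\Phi(\gamma(t))=A_{t_j}(\gamma(t_j)-\gamma(t))+o(|t_j-t|).$$
Dividing by $t_j-t$ gives a contradiction. $\square$

In the next three lemmas we assume:

**(H)** $J$ is a semismooth Jacobian for $\Phi:\mathcal U\to\mathbb R^n$, and all its matrices satisfy $\det A>0$ and $\|A^{-1}\|\le\beta$.

By (3), this implies
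$$\liminf_{y\to x}\frac{\|\Phi(y)-\Phi(x)\|}{\|y-x\|}\ge\frac1\beta\qquad\text{for all }x\in\mathcal U.\tag{4}$$

**Lemma 2.** *The map $\Phi$ is discrete and open, and $i(x)\ge1$ everywhere. It is injective near $x$ if and only if $i(x)=1$. In that case it has a $\beta$-Lipschitz local inverse.*

**Proof.** Discreteness follows from (4). Take a small ball $\mathcal D$ centered at $x$, and a ball $\mathcal W$ centered at $\Phi(x)$ which misses $\Phi(\partial\mathcal D)$. Local constancy and additivity of the degree give
$$i(x)=\sum_{y\in\mathcal D\cap\Phi^{-1}(z)}i(y)\qquad\text{for all }z\in\mathcal W.\tag{5}$$
Lipschitz maps preserve null sets. So by (F1), for almost every $z$, all preimages of $z$ are points of differentiability with positive determinant. For such $z$, the sum (5) counts the preimages.

By the area formula, $\Phi(\mathcal D\cap\Phi^{-1}(\mathcal W))$ has positive measure. Hence $i(x)\ge1$, with equality if $\Phi$ is injective on $\mathcal D$. Now (5) gives $\mathcal W\subset\Phi(\mathcal D)$, so $\Phi$ is open.

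If $i(x)=1$, every sum (5) has exactly one term. Thus $\Phi$ maps $\mathcal D\cap\Phi^{-1}(\mathcal W)$ homeomorphically onto $\mathcal W$. By (4), the inverse has pointwise Lipschitz constant at most $\beta$ everywhere on the convex set $\mathcal W$. It is therefore $\beta$-Lipschitz. $\square$

Define the subspace on which the Jacobian is unambiguous:
$$V(x)=\{v\in\mathbb R^n:\ Av=A'v\text{ for all }A,A'\in J(x)\}.$$
The next lemma replaces a stratification. It is analogous to the size estimates for singular sets of convex functions [20].

**Lemma 3.** *For $n\ge3$, the set $X=\{x:\dim V(x)\le n-3\}$ is $\mathcal H^{n-2}$-null.*

**Proof.** For $y\in X$, choose $A_0,\dots,A_3\in J(y)$ such that the matrix $C_y$ obtained by stacking $A_1-A_0$, $A_2-A_0$, $A_3-A_0$ has rank at least $3$. Subtracting instances of (3) gives, for every $x$,
$$\|C_y(y-x)\|=o(\|y-x\|)\quad\text{as }y\to x,\ y\in X.$$

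The kernel of a matrix of rank at least $3$ lies in a subspace of dimension $n-3$. We can therefore cover these matrices by countably many open sets $O_j$, with constants $c_j>0$ and orthogonal projections $p_j$ of rank $n-3$, such that
$$\|Ch\|+\|p_jh\|\ge2c_j\|h\|\qquad\text{for all }C\in O_j,\ h\in\mathbb R^n.$$
Let $X_{j,k}$ be the set of $x\in X$ such that $C_x\in O_j$ and $\|C_y(y-x)\|\le c_j\|y-x\|$ for all $y\in X$ with $\|y-x\|<1/k$. These sets cover $X$.

If $x,y\in X_{j,k}$ and $\|y-x\|<1/k$, then $\|p_j(y-x)\|\ge c_j\|y-x\|$. So $X$ is a countable union of Lipschitz images of subsets of $\mathbb R^{n-3}$. $\square$

**Lemma 4.** *Let $n\ge2$, and let $(Q,M)$ be a lift of $J$ with connected values. If $Q(x)$ is simply connected and $\dim V(x)\ge n-2$, then $i(x)=1$.*

**Proof.** Translate so that $x=0=\Phi(0)$, and compose $\Phi$ on the left with the inverse of a matrix of $J(0)$. This preserves the index and (H), with a new $\beta$. Choose orthonormal coordinates $(v,w)\in\mathbb R^{n-2}\times\mathbb C$ with $\mathbb R^{n-2}\times\{0\}\subset V(0)$. Then
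$$A(v,0)=(v,0)\qquad\text{for all }A\in J(0).\tag{6}$$
Write $\Phi(0,w)=(h(w),\varphi(w))$.

*Step 1: $\varphi$ has winding number one.* The second component of $M(q)(0,w)$ has the form $a(q)w+b(q)\bar w$, where $a$ and $b$ are continuous complex functions. By (6), on $Q(0)$ we have $|a|^2-|b|^2=\det M(q)>0$.

Since $Q(0)$ is simply connected, $a$ has a continuous logarithm on it. Extend this logarithm to a continuous function $\ell_0$ on $\mathbb R^d$. There are $c>0$ and a relative neighborhood $N$ of $Q(0)$ on which $|a|-|b|>c$ and $|ae^{-\ell_0}-1|<1$. With $\operatorname{Log}$ the principal branch,
$$\ell=\ell_0+\operatorname{Log}(ae^{-\ell_0})$$
is a continuous logarithm of $a$ on $N$.

By upper semicontinuity and (3), there is $r>0$ such that, for $0<|w|\le r$ and $q\in Q(0,w)$, we have $q\in N$ and
$$|\varphi(w)-a(q)w|\le(|b(q)|+c)|w|<|a(q)w|.$$
In particular $\varphi(w)\ne0$. On the compact set $\{(w,q):|w|=r,\ q\in Q(0,w)\}$, define the continuous function
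$$\lambda(w,q)=\ell(q)+\operatorname{Log}\frac{\varphi(w)}{a(q)w}.$$
Its exponential is $\varphi(w)/w$, which does not depend on $q$. Since $Q(0,w)$ is connected, $\lambda$ does not depend on $q$ either. The resulting function of $w$ has a compact graph, so it is continuous. Thus $\varphi(w)/w$ has a continuous logarithm on the circle $|w|=r$, and $\varphi$ winds once.

*Step 2: reduction to the plane.* Apply Lemma 1 along the segment from $(0,w)$ to $(v,w)$. By (6) and upper semicontinuity,
$$\Phi(v,w)=(v+h(w),\varphi(w))+o(\|(v,w)\|).$$
By (4), removing the error term does not change the degree on a small ball. For $s\in[0,1]$, the maps $(v+sh(w),\varphi(w))$ vanish only at the origin of that ball. Hence $i(0)$ is the degree of $(v,w)\mapsto(v,\varphi(w))$, which is $1$ by Step 1. $\square$

### B.2 Inverse functions, implicit functions and calculus

**Proof of Theorem 1.** The set $J(\hat x)$ is connected, so its determinants have one sign. After a reflection and a restriction of $\mathcal U$, we may assume (H). For $n=1$, (F1) gives $\Phi'\ge1/\beta$ almost everywhere, so $\Phi$ has a Lipschitz local inverse.

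Let $n\ge2$. By Lemmas 3 and 4, $i(x)=1$ outside an $\mathcal H^{n-2}$-null set. By Lemma 2, $\Phi$ is discrete and open, and $\mathrm{Br}(\Phi)$ lies in that null set. Since $\Phi$ is locally Lipschitz, $\mathcal H^{n-2}(\Phi(\mathrm{Br}(\Phi)))=0$. By (F5), the branch set is empty. Lemma 2 now provides a Lipschitz local inverse $\Psi$.

Finally, apply (3) with $x=\Psi(z)$ and $y=\Psi(z')$, and multiply by $A^{-1}$. Since $\Psi$ is Lipschitz, this gives (3) for $\Psi$ and the usco map $J_\Psi$. $\square$

**Proof of Theorem 2.** The partial Jacobian is connected at $\hat y$. Changing the sign of one component of $F$ if needed, we have $\det B>0$ near $(\hat x,\hat y)$. The map $\Phi(x,y)=(x-\hat x,F(x,y))$ then satisfies (H) locally, with the matrices
$$\begin{bmatrix}\mathrm{Id}&0\\A&B\end{bmatrix},\qquad[A\ B]\in J_F(x,y).$$
The partial Jacobian is semismooth for $F(\hat x,\cdot)$. By Theorem 1 and Lemma 2, this map is injective near $\hat y$ and has index $1$. The homotopy
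$$(x,y)\mapsto\big(x-\hat x,\ F(\hat x+s(x-\hat x),y)\big),\qquad s\in[0,1],$$
vanishes locally only at $(\hat x,\hat y)$. So $\Phi$ has index $1$ there, and Lemma 2 gives a Lipschitz local inverse. The second component of $\Phi^{-1}(x-\hat x,0)$ is the required $G(x)$.

As $x'\to x$, uniformly over $[A\ B]\in J_F(x',G(x'))$, relation (3) gives
$$0=A(x'-x)+B(G(x')-G(x))+o(\|x'-x\|).$$
Multiplying by $B^{-1}$ shows that the usco map (1) is semismooth for $G$. $\square$

**Proof of Proposition 1.** For convex values take $Q=J$. Semismoothness passes to compositions and stackings by substitution in (3). The other two operations were treated above.

Let $(Q_1,M_1)$ and $(Q_2,M_2)$ be lifts with simply connected values. For $\Phi_1\circ\Phi_2$, use $Q_1(\Phi_2(x))\times Q_2(x)$ and the product $M_1(q_1)M_2(q_2)$. For stacking, use $Q_1(x)\times Q_2(x)$. For an inverse, use $Q(\Psi(z))$ and $M(q)^{-1}$. For an implicit function, use $Q_F(x,G(x))$ and $-B^{-1}A$, where $[A\ B]=M_F(q)$. All these parameter maps are usco with simply connected values. $\square$

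### B.3 Proof of Theorem 3

By (F2) and Theorem 1, each of (ii) and (iii) implies (i). Both converses follow from the next statement.

**Proposition 2.** *Let $\mathcal U$ be an open ball or $\mathbb R^n$, and let $\Phi:\mathcal U\to\mathbb R^n$ be a definable bi-Lipschitz embedding. Then $\Phi$ has a simple definable conservative Jacobian whose matrices and their inverses are uniformly bounded. Its values are connected, and are contractible outside a definable set of dimension at most $n-3$.*

**Proof.** Let $\Lambda\ge1$ be a bi-Lipschitz constant. After a reflection, $\Phi$ preserves orientation. Let $K(x)$ be the set of limits of Jacobians at points tending to $x$. The map $K$ is usco, and $\operatorname{Jac}^c\Phi=\operatorname{conv}K$. Matrices of $K$ have positive determinant and singular values in $[1/\Lambda,\Lambda]$.

By (F2) and (F3), choose a Whitney stratification $\mathcal S$ such that all matrices of $\operatorname{Jac}^c\Phi(x)$ agree with $\Phi'(x;\cdot)$ on $T_x$. Call this common restriction $L_x$.

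*Step 1: matrices with a prescribed restriction.* For a subspace $T\subset T_x$ of codimension $k$ in $\mathbb R^n$, put
$$E(x,T)=\{A:\ A|_T=L_x|_T,\ \det A>0\}.$$
For $k\ge1$, choose positive orthonormal bases adapted to $T$ and $L_xT$ in which these matrices read
$$A=\begin{bmatrix}L&C\\0&D\end{bmatrix},\qquad\det L>0,\quad D\in\mathrm{GL}_k^+.$$
For $R\ge\Lambda$, let $E_R(x,T)$ be the subset where $\|C\|,\|D\|,\|D^{-1}\|\le R$. It does not depend on the bases. We use three properties.

(a) By polar decomposition, $E_R(x,T)$ is homeomorphic to the product of $\mathrm{SO}(k)$ and a compact convex set.

(b) If $A\in E(x,T)$ and $\|A\|,\|A^{-1}\|\le R$, then $A\in E_R(x,T)$. Conversely, $A\in E_R(x,T)$ implies $\|A\|,\|A^{-1}\|\le3R^3$. Both follow from block inversion.

(c) If $y_j\to x$ and $A_j\in E(y_j,T_{y_j})$ converges to an invertible $A$, then $A\in E(x,T_x)$.

To prove (c), pass to a subsequence with the $y_j$ in one stratum, $T_{y_j}\to T\supset T_x$, and matrices $B_j\in K(y_j)$ converging to some $B\in K(x)$. Since $A_j=B_j$ on $T_{y_j}$, we get $A=B$ on $T$. The same proof applies to any Whitney refinement of $\mathcal S$.

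Set $R_2=\Lambda^{2n}$ and $R_{k+1}=3R_k^3$.

*Step 2: codimension at most one.* On these strata put $S(x)=\operatorname{Jac}^c\Phi(x)$. Its matrices agree on a hyperplane, so the determinant is affine on $S(x)$ and is at least $\Lambda^{-n}$. Hence $\|A\|,\|A^{-1}\|\le R_2$ on $S(x)$.

*Step 3: codimension two.* The map $\Phi'(x;\cdot)$ is a locally uniform limit of rescalings of $\Phi$. So it is positively homogeneous and bi-Lipschitz, and it has index $1$. The mean value theorem and upper semicontinuity of $\operatorname{Jac}^c\Phi$ give
$$\Phi'(x;u+t)=\Phi'(x;u)+L_xt\qquad\text{for }t\in T_x.$$
In the bases of Step 1 we can thus write $\Phi'(x;(t,u))=(Lt+h(u),g(u))$, with $u\in\mathbb R^2=\mathbb C$. The map $g$ is positively homogeneous and injective, and has index $1$. Define
$$S(x)=\{A\in E_{R_2}(x,T_x):\ Du\in\mathbb R_{>0}\,g(u)\text{ for some }u\neq0\}.$$
This set does not depend on the bases, and it is definable jointly in $x$. We claim that it is compact and contractible.

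Write $D=e^{i\alpha}P$, with $P$ in the convex set of symmetric matrices whose spectrum lies in $[1/R_2,R_2]$. The map $g\circ P^{-1}$ induces an orientation-preserving homeomorphism of the circle of rays. So
$$g(P^{-1}e^{i\theta})\in\mathbb R_{>0}\,e^{i(\theta+\delta_P(\theta))},$$
where $\delta_P(\theta)$ is jointly continuous and $2\pi$-periodic in $\theta$, and $\theta+\delta_P(\theta)$ is strictly increasing.

For $\theta<\theta'<\theta+2\pi$, the increments of $\theta$ and of $\theta+\delta_P(\theta)$ both lie in $(0,2\pi)$. Therefore $\max\delta_P-\min\delta_P<2\pi$. The condition defining $S(x)$ says that $\alpha$ is a value of $\delta_P$ modulo $2\pi$. Hence $S(x)$ is homeomorphic to
$$\{(C,P,\alpha):\ \|C\|\le R_2,\ \min\delta_P\le\alpha\le\max\delta_P\}.$$
This compact set deformation retracts onto the graph $\alpha=\min\delta_P$ over a convex set. The claim follows.

*Step 4: the graph of $S$ is closed at generic points.* Let $\Gamma$ be the graph of $S$ over the strata of codimension at most two. Let $Y$ be the definable set of points $x$ in strata of codimension two such that $(x,A)\in\operatorname{cl}\Gamma$ for some $A\notin S(x)$. We show that $\dim Y\le n-3$.

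Let $x$ lie in a stratum $\mathcal M$ of codimension two. Some coordinate projection $\pi:\mathbb R^n\to\mathbb R^{n-2}$ is injective on $T_x$, hence on $\mathcal M$ near $x$. Apply (F4) to $\Gamma$ for each of the finitely many such projections. For $x$ outside a subset of $\mathcal M$ of dimension at most $n-3$, every $(x,A)\in\operatorname{cl}\Gamma$ is then a limit of points $(y_j,A_j)\in\Gamma$ with $\pi y_j=\pi x$.

If $y_j=x$ infinitely often, then $A\in S(x)$ by compactness. Otherwise $y_j\notin\mathcal M$ for large $j$, so $y_j$ lies in a stratum of codimension at most one. Step 2, (b) and (c) give $A\in E_{R_2}(x,T_x)$.

Let $e$ be a limit point of $(y_j-x)/\|y_j-x\|$. Since $\pi e=0$, we have $e\notin T_x$, so $e=(t,u)$ with $u\ne0$. Semismoothness of the Clarke Jacobian gives $Ae=\Phi'(x;e)$. Thus $Du=g(u)$, and $A\in S(x)$.

*Step 5: higher codimension.* Let $Z$ be the closure in $\mathcal U$ of the union of $Y$ and the strata of codimension at least three. Then $\dim Z\le n-3$. Take a Whitney refinement $\mathcal S'$ of $\mathcal S$ in which $Z$ is a union of strata. Its tangent spaces satisfy $T'_x\subset T_x$. Define
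$$J(x)=\begin{cases}S(x)&\text{if }x\notin Z,\\ E_{R_k}(x,T'_x)&\text{if }x\in Z\text{ and }T'_x\text{ has codimension }k.\end{cases}$$
This map is definable. Its values are connected, and are contractible outside $Z$. Its matrices and their inverses are bounded by (b).

The graph is closed over $\mathcal U\setminus Z$ by Steps 2 and 4. Let $x\in Z$ lie in a stratum of $\mathcal S'$ of codimension $k$. Along that stratum, $T'_y$ and $L_y|_{T'_y}$ are continuous, because $K$ is usco. So the inequalities defining $E_{R_k}$ pass to the limit. At any other nearby point $y$, the matrices of $J(y)\subset E(y,T'_y)$ satisfy $\|A\|,\|A^{-1}\|\le R_k$. Their limits belong to $J(x)$ by (b) and (c).

Thus $J$ is usco. Its matrices agree with $\Phi'(x;\cdot)$ on $T'_x$, so it is conservative by (F2).

*Step 6: the lift.* If $n\le2$, then $Z$ is empty and $Q=J$ works. Let $n\ge3$. Let $p:\widetilde G\to\mathrm{GL}_n^+$ be the universal cover, which has two sheets, and let $\tau$ exchange them. Embed $\widetilde G$ as a closed submanifold of some $\mathbb R^d$.

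For $x\notin Z$, the set $p^{-1}(J(x))$ consists of two disjoint compact copies of $J(x)$. Given one copy, choose an open neighborhood $N$ of it with $N\cap\tau N=\emptyset$. For $y$ near $x$ we have $J(y)\subset p(N)$. By connectedness, exactly one copy of $J(y)$ lies in $N$, and this copy is a usco function of $y$. Two such local choices which agree at a point agree nearby, as one sees by intersecting their neighborhoods.

The choices of a copy therefore form a double covering of $\mathcal U\setminus Z$. This space is simply connected by general position, since $Z$ is closed and is a finite union of submanifolds of codimension at least three. So the covering has a global section, which we take as $Q$ on $\mathcal U\setminus Z$.

For $x\in Z$ put $Q(x)=p^{-1}(J(x))$. The inclusion $\mathrm{SO}(k)\to\mathrm{SO}(n)$ induces an isomorphism of fundamental groups for $3\le k\le n$. By (a), $Q(x)$ is therefore the universal cover of $J(x)$, and is simply connected.

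The map $Q$ is bounded because $p$ is proper. Its graph is closed at points of $Z$ because $J$ is usco and $Q$ is the full preimage there. Hence $(Q,p)$ is a lift with simply connected values. $\square$

## C Results from Section 3

**Proof of Corollary 1.** Clarke Jacobians of definable locally Lipschitz maps are convex-valued, and are semismooth by (F2). By Proposition 1, program Jacobians are simple and semismooth. $\square$

**Proof of Corollary 2.** Put $\Phi=\mathrm{Id}-f$. Under (i), $\Phi$ is bi-Lipschitz. Take $J$ from Proposition 2 and set $J_f=\mathrm{Id}-J$.

Under (ii), apply (F2), Theorem 1 and Lemma 2 to $\mathrm{Id}-J_f$. They show that $\Phi$ is a local homeomorphism with $\beta$-Lipschitz local inverses. Then (F6) gives (i) and the Lipschitz bound. The Jacobian formula is that of Theorem 1. $\square$

## D Results from Section 4

### D.1 The two examples

**Example 1.** On the four sectors of the upper half-plane, the matrices of (2) are
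$$\begin{bmatrix}1&-1\\0&2\end{bmatrix},\quad\begin{bmatrix}1&-1\\2&0\end{bmatrix},\quad\begin{bmatrix}-1&-1\\2&0\end{bmatrix},\quad\begin{bmatrix}-1&-1\\0&-2\end{bmatrix}.$$
The other four are their negatives. All have determinant $2$. Adjacent matrices differ by a matrix of rank one, so the determinant is $2$ along the whole polygon. The Jacobians in the introduction and in part (a) are conservative by (F2).

**Example 2.** The map is positively homogeneous and is $C^1$ off the origin. So is its inverse, obtained by replacing $c$ with $\bar c$. Hence it is bi-Lipschitz.

Let $J$ be conservative for $\Phi$. By (F1), homogeneity and closedness of the graph, $J(0)$ contains the loop $s\mapsto\operatorname{Jac}\Phi(s,1)$, $s\in[1,2]$. Viewing $c(s)$ as a planar rotation, this loop has the form
$$\begin{bmatrix}c(s)&0\\0&1\end{bmatrix}\begin{bmatrix}1&0&*\\ *&1&*\\0&0&1\end{bmatrix},$$
where the starred entries vanish at $s=1$ and $s=2$. Shrinking them to zero deforms the loop, within $\mathrm{GL}_3^+$, into one full rotation. This is the nontrivial element of $\pi_1(\mathrm{GL}_3^+)$. So the loop lies in no simply connected set of invertible matrices.

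### D.2 Proof of Theorem 4

We cut the plane along a curve on which conservativity imposes no constraint. A corrugation in the manner of Nash [21] then records the sheet of a double cover in the size of the derivative.

*Step 1: the cut.* Let $K$ be the von Koch curve from $0$ to $1$, and put $\Sigma=\bigcup_{j\ge0}3^jK$. This is a closed simple arc from $0$ to infinity, contained in the sector $0\le\arg z\le\pi/6$. We claim that every absolutely continuous curve $z(t)$ satisfies
$$\dot z(t)=0\quad\text{for almost every }t\text{ with }z(t)\in\Sigma.\tag{7}$$

Let $p=\log4/\log3>1$. For the standard parametrization $\kappa$ of $K$, the quantity $|\kappa(s)-\kappa(s')|^p$ is comparable to $|s-s'|$. So there is a constant $C_0$ such that any points $z_0,\dots,z_N$ of $3^jK$ satisfy
$$|z_N-z_0|^p\le C_0\sum_{l=1}^{N}|z_l-z_{l-1}|^p.$$
Let $t$ be a density point of $z^{-1}(3^jK)$ at which $z$ is differentiable. Choose times $t+lh+o(h)$ in this set, for $l=0,\dots,N$, and let $h\to0$. We get $N^p|\dot z(t)|^p\le C_0N|\dot z(t)|^p$ for every $N$. This proves (7).

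*Step 2: the corrugation.* The domain $\mathcal G=\mathbb C\setminus\Sigma$ is simply connected, so it carries a continuous branch $\theta$ of the argument. Normalize it to take values in $(2\pi+\pi/6,4\pi)$ outside the sector. Any point of $\mathcal G$ in the sector can be joined within $\mathcal G$ to the boundary of the sector without leaving the sector. Hence $6\le\theta\le14$ on $\mathcal G$.

Let $f$ map $\mathcal G$ conformally onto the upper half-plane, and set
$$b=\log\operatorname{Im}f,\qquad\rho=\frac1{|\nabla b|}=\frac{\operatorname{Im}f}{|f'|}.$$
Fix $z\in\mathcal G$, and let $\psi$ be a Riemann map from the unit disc onto $\mathcal G$ with $\psi(0)=z$. Then $\rho(\psi(\xi))=\frac12(1-|\xi|^2)|\psi'(\xi)|$. Koebe's quarter theorem and Bieberbach's inequality $|\psi''(0)|\le4|\psi'(0)|$ give
$$\rho(z)\le2\operatorname{dist}(z,\Sigma)\le2|z|,\qquad|\nabla\rho(z)|\le2.$$
Since $|\nabla\theta|=1/|z|$, it follows that $|\nabla(\theta\rho)|\le30$.

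Define $u:\mathbb C\to\mathbb C$ by
$$u=\tfrac1{300}\,\theta\rho\,e^{300ib}\ \text{ on }\mathcal G,\qquad u=0\ \text{ on }\Sigma.$$
On $\mathcal G$,
$$du=i\theta e^{300ib}\rho\,db+\tfrac1{300}e^{300ib}\,d(\theta\rho).$$
Both terms have rank at most one. Their Frobenius norms are $\theta$ and at most $1/10$, respectively. The trace of such a matrix is at most its Frobenius norm in absolute value. So $C=\operatorname{Jac}u(z)$ satisfies $\big|\|C\|_F-\theta(z)\big|\le1/10$ and belongs to
$$Y=\{C\in\mathbb R^{2\times2}:\ 5\le\|C\|_F\le15,\ \operatorname{tr}C\ge-\tfrac65\|C\|_F\}.$$
The minimum of the trace on the Frobenius unit sphere is $-\sqrt2<-6/5$. Thus $Y$ is the product of an interval with a three-sphere minus an open cap, and is homeomorphic to a closed four-ball.

The function $u$ is continuous, vanishes on $\Sigma$, and has bounded derivative on $\mathcal G$. It is therefore Lipschitz on $\mathbb C$.

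*Step 3: the map and its Jacobian.* Let $w(re^{it})=re^{2it}$. This map is Lipschitz. Its Jacobian $W(t)$ depends only on $t$ and has determinant $2$. Since $\partial w/\partial z=\frac32e^{it}$, the map $W$ is injective on intervals of length less than $2\pi$. Hence
$$\Omega=\left\{\begin{bmatrix}W(t)&0\\C&\mathrm{Id}_2\end{bmatrix}:\ C\in Y,\ \big|t-\|C\|_F\big|\le1\right\}$$
is homeomorphic to the closed ball $Y\times[-1,1]$. All its matrices have determinant $2$.

On $\mathbb C\times\mathbb C$, define
$$\Phi(z,\zeta)=(w(z),\ \zeta+u(z)),\qquad J(z,\zeta)=\begin{cases}\{\operatorname{Jac}\Phi(z,\zeta)\}&\text{if }z\in\mathcal G,\\ \Omega&\text{if }z\in\Sigma.\end{cases}$$
For $z\in\mathcal G$, taking $t=\theta(z)$ shows that $\operatorname{Jac}\Phi(z,\zeta)\in\Omega$. So $J$ is usco.

Let $\gamma=(z,\zeta)$ be absolutely continuous. The chain rule holds for almost every time with $z(t)\in\mathcal G$, since $\Phi$ is smooth there. For almost every time with $z(t)\in\Sigma$, (7) gives $\dot z(t)=0$. As $w$ and $u$ are Lipschitz, at these times
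$$\tfrac d{dt}\Phi(\gamma(t))=(0,\dot\zeta(t))=A\dot\gamma(t)\qquad\text{for all }A\in\Omega.$$
Thus $J$ is conservative.

Finally, $\Phi(z,-u(z))=\Phi(-z,-u(-z))$ for every $z$, and both arguments tend to $0$ with $z$. So $\Phi$ is injective on no neighborhood of $0$. $\square$
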